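# The Bernoulli Dictionary is Asymptotically the Best I.I.D. Sub-Gaussian Dictionary for Sparse Superposition Codes with Large Sections

Claude

*Autonomous unpublished manuscript*

**Summary.** Takeishi and Takeuchi bounded the maximum likelihood error probability of sparse superposition codes whose dictionary is binomial with $d$ trials. Their bound improves as $d$ grows. We ask whether the error probability itself does, and find the opposite. Fix a rate below capacity and a fraction $\alpha_0\in(0,1)$, and take $L$ sections of size $M=\lceil L^a\rceil$, with $a$ above an explicit threshold. For i.i.d. sub-Gaussian entries, we determine up to constant factors, as $L\to\infty$, the dictionary-averaged probability that at least $\alpha_0L$ sections are wrong. The entry distribution appears only through a factor $M^{\gamma_3\kappa_3^2+\gamma_4\kappa_4}$, where $\kappa_3$ is its skewness, $\kappa_4$ is its excess kurtosis, $\gamma_3\ge0$ and $\gamma_4>0$. Hence each additional trial costs a power of $M$, and the unbiased Bernoulli dictionary beats every other fixed sub-Gaussian one, including the Gaussian. As the rate tends to capacity, our threshold tends to the section size rate of Joseph and Barron.

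## 1. Introduction

Sparse superposition codes (SS codes) transmit the sum of a few columns of a random matrix, the dictionary. Joseph and Barron [1] proved that a Gaussian dictionary of polynomial size achieves the capacity of the additive white Gaussian noise (AWGN) channel under maximum likelihood decoding. Takeishi, Kawakita and Takeuchi [2], [3] obtained the same conclusion for random signs, with a penalty in the exponent of the bound. Takeishi and Takeuchi [4] then reduced the penalty by making each entry a sum of $d$ signs. They also noted that asymmetric distributions are beyond their method.

These results suggest that memory buys reliability, with the Gaussian dictionary as the ideal. However, they are upper bounds obtained by comparison with the Gaussian case, so they cannot rank the dictionaries. Does a larger $d$ really lower the error probability? If not, which distribution is best?

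In this paper, we answer both questions for i.i.d. sub-Gaussian dictionaries, when the section size rate exceeds an explicit threshold and the number of sections is large. With an explicit $\gamma_4>0$, the probability studied in [1]–[4] satisfies
$$
\mathbb P_{\text{binomial}(d)}\asymp M^{-2\gamma_4/d}\,\mathbb P_{\rm Gauss}.
$$
The best choice is $d=1$, even among asymmetric and continuous distributions. Informally, errors favor codewords of unusually low energy, and a small fourth moment makes such codewords rarer.

The dictionaries differ by polynomial factors in an exponentially small probability, so even an exact error exponent would not separate them. We therefore prove upper and lower bounds that agree up to a constant. To our knowledge, such bounds are new for SS codes even with a Gaussian dictionary; see [5, Ch. 2] for the earlier ones.

For codebooks with independent codewords, prefactors of this precision were studied by Altuğ and Wagner [8], Scarlett, Martinez and Guillén i Fàbregas [9], and Honda [10]. We borrow the tilting of two codewords from that literature. Applying Gallager's bound [6] to each set of wrong sections is standard for multiple access channels; see, e.g., [7]. The new difficulty is that SS codewords share columns. We must show that a wrong codeword which beats the transmitted one is not usually beaten, in turn, by one of the many codewords that overlap either of them.

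Section 2 reviews SS codes, Section 3 states and proves the result, and Section 4 evaluates its constants. Rates are in nats. The letters $c,K$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le KB$ for all large $L$.

## 2. Review of SS codes

### 2.1 Problem Setting and Encoding

The channel output is $Y=X\beta+\epsilon\in\mathbb R^n$, where $\epsilon$ has independent $N(0,1)$ coordinates. The dictionary $X$ has $L$ sections of $M$ columns, and $\beta\in\{0,1\}^{LM}$ selects one column from each section. The entries of $X$ are i.i.d. with mean $0$ and variance $v/L$. Thus the expected power is $v$, and the capacity is $C=\frac12\ln(1+v)$.

We fix $v>0$, $0<R<C$ and a section size rate $a$, and put
$$
M=\lceil L^a\rceil,\qquad n=\lceil (L\ln M)/R\rceil .
$$
In particular, $L=o(n)$ and $n=O(L\ln L)$.

### 2.2 Performance of Maximum Likelihood Decoding

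The decoder minimizes $\|Y-X\beta\|^2$, with ties broken arbitrarily. Let *mistakes* be the number of wrongly decoded sections. For fixed $\alpha_0\in(0,1)$, define
$$
\mathcal E_{\alpha_0}=\{\textit{mistakes}\ge\alpha_0L\}.
$$
Its probability is averaged over the message, the noise and the dictionary. The following result is quoted for comparison only.

**Theorem 1** (Joseph and Barron [1]; Takeishi and Takeuchi [4]). *Let $a\ge a_{v,L}$, the section size rate defined in [1]. Then*
$$
\mathbb P[\mathcal E_{\alpha_0}]\le 2L\exp\{-n(h_0-\iota)\},
$$
*where $h_0>0$ depends only on $v,R,\alpha_0$. Here $\iota=0$ for the Gaussian dictionary, and $\iota=O(1/\sqrt{dL})$ for the binomial dictionary.*

At $R=C$, the limit of $a_{v,L}$ as $L\to\infty$ is [5, Eq. (2.21)]
$$
a_v=\begin{cases}\dfrac{8Cv(1+v)}{[2C(1+v)-v]^2},&2C(1+v)<3v,\\[3mm] \dfrac{C(1+v)}{C(1+v)-v},&\text{otherwise.}\end{cases}\tag{1}
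$$

## 3. SS codes with sub-Gaussian dictionary

### 3.1 Method to generate dictionary

Each entry is an independent copy of $\sqrt{v/L}\,\xi$, where the law $Q$ of $\xi$ satisfies
$$
\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb Ee^{t\xi}\le e^{bt^2/2}\quad(t\in\mathbb R)\tag{2}
$$
for some constant $b$. This covers every standardized law on a finite alphabet. Put $\kappa_3=\mathbb E\xi^3$ and $\kappa_4=\mathbb E\xi^4-3$.

The Gaussian dictionary has $\kappa_3=\kappa_4=0$. In the binomial dictionary, $\xi$ is a sum of $d$ unbiased signs divided by $\sqrt d$, so $b=1$, $\kappa_3=0$ and $\kappa_4=-2/d$.

### 3.2 Performance of Maximum Likelihood Decoding

To state the theorem, define
$$
f(\rho,\alpha)=\frac\rho2\ln\Bigl(1+\frac{\alpha v}{1+\rho}\Bigr)-\rho\alpha R,\qquad F(\alpha)=\max_{0\le\rho\le1}f(\rho,\alpha).
$$
For $0<\alpha\le1$, $f$ is strictly concave in $\rho$ with positive slope at $0$. It therefore has a unique maximizer $\rho(\alpha)\in(0,1]$.

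Let $\alpha_*=\alpha_0$ if $F(\alpha_0)\le F(1)$, and $\alpha_*=1$ otherwise. Unless it is declared a variable, $\rho$ means $\rho(\alpha_*)$. Put
$$
l=\lceil\alpha_*L\rceil,\quad s=\frac1{1+\rho},\quad D=1+\rho+\alpha_*v,\quad u=\frac{\alpha_*v}{D},\quad f_\rho=\partial_\rho f(\rho,\alpha_*).
$$
Note that $f_\rho\ge0$, with equality if $\rho<1$. Further, put
$$
\gamma_3=\frac{\rho(1-\rho)u^3}{12(1+\rho)\alpha_*R},\qquad
\gamma_4=\frac{\rho^2u^2}{8(1+\rho)\alpha_*R},\qquad
\omega_n=\begin{cases}n^{-(1+\rho)/2},&\rho<1,\\ n^{-1/2},&\rho=1.\end{cases}
$$

The threshold for $a$ is defined as follows. Let $\sigma_0=sv/D$, $\sigma_1=s^2v(1+\rho u)$, and
$$
\chi_1(\lambda)=\min\{\lambda(1-\lambda)\sigma_1/2-\lambda R,\ \ \lambda(1-\lambda)\sigma_1-\lambda\sigma_0\},
$$
$$
\chi_0(\lambda)=\begin{cases}\lambda R-\lambda(1+\lambda)\sigma_0/2,&\alpha_*=1,\\ \min\{\lambda R-\lambda(1+\lambda)\sigma_0/2,\ \ \lambda(\rho-\lambda)\sigma_0/2\},&\alpha_*<1.\end{cases}
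$$
Set
$$
J_1=\max_{[0,1]}\chi_1,\qquad
J_0=\begin{cases}\max_{[\rho,1]}\chi_0,&\alpha_*=1,\\ \max_{[0,1]}\chi_0,&\alpha_*<1,\ f_\rho=0,\\ \infty,&\alpha_*<1,\ f_\rho>0,\end{cases}
$$
and $a_0=\max\{1,R/J_0,R/J_1\}$. Section 3.8 shows that $J_0,J_1>0$. The threshold $a_0$ does not depend on $Q$.

**Theorem 2.** *Fix $v>0$, $0<R<C$, $0<\alpha_0<1$ and $a>a_0$. For every $Q$ satisfying (2),*
$$
\mathbb P_Q[\mathcal E_{\alpha_0}]\asymp\binom Ll\,\omega_n\,e^{-nf(\rho,\,l/L)}\,M^{\gamma_3\kappa_3^2+\gamma_4\kappa_4}.
$$
*The implied constants, and the required size of $L$, depend only on $v,R,\alpha_0,a,b$. Moreover, $a_0\to a_v$ as $R\uparrow C$ with $v,\alpha_0$ fixed.*

In particular, every $a>a_v$ is covered at all fixed rates sufficiently close to capacity. Let $\mathbb P_d$ refer to the binomial dictionary. Since $\kappa_4+2=\operatorname{Var}(\xi^2)$, we obtain the following answer to our questions.

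**Corollary 1.** *Under the assumptions of Theorem 2,*
$$
\frac{\mathbb P_d[\mathcal E_{\alpha_0}]}{\mathbb P_{\rm Gauss}[\mathcal E_{\alpha_0}]}\asymp M^{-2\gamma_4/d}\quad\text{uniformly in }d,\qquad
\frac{\mathbb P_Q[\mathcal E_{\alpha_0}]}{\mathbb P_1[\mathcal E_{\alpha_0}]}\asymp M^{\gamma_3\kappa_3^2+\gamma_4\operatorname{Var}(\xi^2)}.
$$
*Thus $\mathbb P_d[\mathcal E_{\alpha_0}]/\mathbb P_{d+1}[\mathcal E_{\alpha_0}]\to0$ for every fixed $d$. The second ratio grows as a power of $M$ for every fixed $Q$ other than the unbiased sign distribution.*

Theorem 2 rests on two lemmas. Let $Z_j$ be a sum of $j$ independent entries, with $Z_0=0$. Define
$$
w(r)=e^{-r^2/(2(1+\rho))},\qquad g_j(r)=\mathbb Ew(r-Z_j),\qquad \Psi_j(\rho)=-\ln\int\frac{g_j(y)^{1+\rho}}{\sqrt{2\pi}}\,dy,
$$
and $\Lambda_j=M^{\rho j}e^{-n\Psi_j(\rho)}$. The function $\Psi_j$ is Gallager's function for the input $Z_j$. It is concave in $\rho\ge0$ by Hölder's inequality [6, Sec. 5.6].

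**Lemma 1.** *Under the assumptions of Theorem 2, $\mathbb P_Q[\mathcal E_{\alpha_0}]\asymp\binom Ll\omega_n\Lambda_l$.*

**Lemma 2.** *Let $\rho\in[0,2]$ be a variable. For $\alpha=j/L\in[\alpha_0,1]$ and $u=\alpha v/(1+\rho+\alpha v)$, we have, uniformly,*
$$
\Psi_j(\rho)=\frac\rho2\ln\Bigl(1+\frac{\alpha v}{1+\rho}\Bigr)-\frac{1}{j(1+\rho)}\Bigl[\frac{\rho(1-\rho)u^3\kappa_3^2}{12}+\frac{\rho^2u^2\kappa_4}{8}\Bigr]+O(L^{-3/2}).
$$

Since $nR=L\ln M+O(1)$, $l/L=\alpha_*+O(1/L)$ and $nL^{-3/2}\to0$, these lemmas give the estimate in Theorem 2. The limit of $a_0$ is computed in Section 3.8. All proofs allow $Q$ to vary with $L$ for fixed $b$, which gives the stated uniformity.

To prove Lemma 1, we use three auxiliary facts. The first locates the dominant number of mistakes.

**Lemma 3.** *We have $F(\alpha)>F(\alpha_*)$ for $\alpha_0<\alpha<1$. The derivative $\partial_\alpha f(\rho,\alpha_*)$ is positive if $\alpha_*=\alpha_0$, and negative if $\alpha_*=1$.*

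The second is a version of Stone's local limit theorem [12] in which the law of the summands may vary.

**Lemma 4.** *Let $\mu$ be an absolutely continuous law on $\mathbb R^2$, and let $T_n$ be a sum of $n$ independent vectors with law $\nu$.*

*(a) Uniformly for $\nu$ in some weak neighborhood of $\mu$, $T_n$ lies in any given unit square with probability at most $K/n$. Its first coordinate lies in any given unit interval with probability at most $K/\sqrt n$.*

*(b) Suppose $\nu=\nu_n\to\mu$ weakly, with bounded third absolute moments. For large $n$, $T_n$ lies in any given open unit square within distance $4\sqrt n$ of $\mathbb ET_n$ with probability at least $c/n$.*

The third adapts [11, Lemma 47]. Given a constant $B$, call $r\in\mathbb R^n$ *regular* if $|r_i|\le B$ for at least $n/2$ indices.

**Lemma 5.** *Let $Z_{j,1},\dots,Z_{j,n}$ be independent copies of $Z_j$, $j\le L$. For $r\in\mathbb R^n$ and real $T$,*
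$$
\mathbb P\Bigl[\sum_i\ln w(r_i-Z_{j,i})\ge T\Bigr]\le e^{-T}\prod_ig_j(r_i).
$$
*If $j\ge\alpha_0L/2$, $r$ is regular and $L$ is large, the right side may be multiplied by $K_B/\sqrt n$, for a constant $K_B$.*

### 3.3 Change of Measure

**The tilted law.** Let $\beta^*$ be sent, and fix $\beta'$ differing from it exactly in $S=\{1,\dots,l\}$. Columns used by neither are called *fresh*.

Consider one row of $X$. Let $x_k$ $(k\le L)$ be the entry used by $\beta^*$ in section $k$, and $x'_k$ $(k\in S)$ the entry used by $\beta'$. Write $x_A=\sum_{k\in A}x_k$, and similarly $x'_A$. Put $x=x_S$, $x'=x'_S$ and $y=x+\epsilon$, where $\epsilon$ is the noise in that row.

We take densities relative to the original law of the entries times $dy$. Under $\mathbb P$, a row has density $(2\pi)^{-1/2}w(y-x)^{1+\rho}$. Define $\tilde{\mathbb P}$ by making the rows independent with density
$$
(2\pi)^{-1/2}e^{\Psi_l(\rho)}\,g_l(y)^{\rho-1}\,w(y-x)\,w(y-x').\tag{3}
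$$
The fresh columns keep their law and remain independent of these variables.

Since $g_l\le1$ and $\Psi_l(\rho)$ is bounded, each of the families $(x_k)$ and $(x'_k)$ has a bounded density relative to its original law. Also, $y-x$ has density at most $Kw$. Hence, under $\tilde{\mathbb P}$,
$$
y\ \text{ and }\ \sqrt{L/k}\times(\text{any signed sum of at most }2k\text{ distinct entries})\ \text{ are uniformly sub-Gaussian.}\tag{4}
$$
For $\phi_j=\ln g_j$, Jensen's inequality gives
$$
-s(r^2+v)/2\le\phi_j(r)\le0 .\tag{5}
$$
If $1+\rho+jv/L\to z$, the central limit theorem gives
$$
g_j(r)\to\sqrt{(1+\rho)/z}\;e^{-r^2/(2z)}\tag{6}
$$
locally uniformly, together with all derivatives.

The density (3) therefore converges locally uniformly. By the central limit theorem again, $y$ and the partial sums of the entries have a joint Gaussian limit under $\tilde{\mathbb P}$:

- $y\sim N(0,sD)$.
- Given $y$, the primed and unprimed sums are independent.
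- If $A\subset S$ and $|A|/L\to p$, then each of $x_A$ and $x'_A$ has conditional law $N(pvy/D,\ pv(1-pv/D))$.
- Sums over sections outside $S$ are independent of all these variables, with their original limit law.

By (4), expectations of continuous functions of polynomial growth also converge. All of this holds along any sequence with $l/L\to\alpha_*$.

**Classes of codewords.** A *class* is a triple $\tau=(A,A',W)$, where $A,A'\subset S$ are disjoint, $W\subset S^c$, and $|W|\le|A|$. Its codewords follow $\beta^*$ on $A\cup(S^c\setminus W)$ and $\beta'$ on $A'$. They use fresh columns in the remaining
$$
j=l-|A|-|A'|+|W|
$$
sections. There are at most $3^L$ classes, and they partition the codewords with at most $l$ mistakes. Define the residual and the statistic
$$
r_\tau=y-x_A-x'_{A'}+x_W,\qquad G_\tau=j\ln M+\sum_{i=1}^n\phi_j(r_{\tau,i}),
$$
where $i$ indexes rows.

The decoder maximizes the *score* $\sum_i\ln w(Y_i-(X\beta)_i)$. Condition on everything except the fresh columns. Lemma 5 and the union bound show that
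$$
\text{some codeword of }\tau\text{ has score at least }T\text{ with probability at most }e^{G_\tau-T}.\tag{7}
$$
The extra factor $K_B/\sqrt n$ is available if $j\ge\alpha_0L/2$ and $r_\tau$ is regular.

Under either measure, a residual has i.i.d. coordinates with bounded second moment. It is thus irregular with probability at most $2^n(K/B^2)^{n/2}$. Fix $B$ so that this is below $e^{-n(F(\alpha_*)+1)}$. Only $e^{O(L)}$ residuals will occur, so irregular ones are negligible in every estimate below.

Three classes are called *corners*:
$$
\tau_0=(\emptyset,\emptyset,\emptyset),\qquad \tau_1=(S,\emptyset,\emptyset),\qquad \tau_2=(\emptyset,S,\emptyset).
$$
Write $G_0,G_1,G_2$ for their statistics. Then $G_1$ and $G_2$ are the scores of $\beta^*$ and $\beta'$. Put $U=G_1-G_0$ and $U'=G_2-G_0$. From (3),
$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}=M^{-l}\Lambda_l\,e^{\rho U-U'}.\tag{8}
$$
After the $x'_k$ are integrated out, the likelihood ratio is $\Lambda_le^{\rho U}$.

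Up to a constant shift, $(U,U')$ is a sum of $n$ independent copies of
$$
\bigl(\ln w(y-x)-\phi_l(y),\ \ln w(y-x')-\phi_l(y)\bigr).
$$
The limit law $\mu$ of this vector is absolutely continuous, because its coordinates are independent and have densities given $y$. By (4) and (5), Lemma 4 applies.

Differentiating $\Psi_l$ shows that each coordinate has mean $\Psi_l'(\rho)$. By concavity, this derivative lies between the difference quotients with steps $\pm L^{-3/4}$. Lemma 2 therefore gives
$$
\tilde{\mathbb E}U=\tilde{\mathbb E}U'=nf_\rho+O(nL^{-3/4})=nf_\rho+o(\sqrt n).\tag{9}
$$

The *distance* between two classes is the number of sections in which their prescriptions differ. Call $\tau_1$ and $\tau_2$ *active*, and call $\tau_0$ active if $f_\rho=0$. The next two lemmas control the overlapping codewords.

**Lemma 6.** *For each $\delta>0$ there is $c>0$ such that the following holds for large $L$. With $\tilde{\mathbb P}$-probability at least $1-e^{-cn}$, every class at distance more than $\delta L$ from all active corners satisfies $G_\tau\le G_2-cn$.*

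**Lemma 7.** *Put $\chi_2=\chi_1$. Let $i\in\{0,1,2\}$ and $\lambda\in[0,1]$ satisfy $a\chi_i(\lambda)>R$, and write $V_\tau=G_\tau-G_i$. For all sufficiently small $\delta>0$,*
$$
\sum_\tau\tilde{\mathbb E}e^{\lambda V_\tau}=o(1),\qquad
\sum_\tau\tilde{\mathbb E}[e^{\lambda V_\tau};U\in I]=o(n^{-1/2}),
$$
$$
\sum_\tau\tilde{\mathbb E}[e^{\lambda V_\tau};U\in I,\ U'\in I']=o(n^{-1}),
$$
*uniformly over unit intervals $I,I'$. The sums are over the classes at distance between $1$ and $\delta L$ from $\tau_i$.*

### 3.4 Proof of Lemma 1

**Lower bound.** Let $\Omega$ be the event that $\beta'$ has a strictly larger score than every other codeword with at most $l$ mistakes. On $\Omega$, the decoder makes at least $l\ge\alpha_0L$ mistakes. These events are disjoint and equiprobable for the $\binom Ll(M-1)^l$ codewords with $l$ mistakes. Since $a>1$, we have $(1-1/M)^l\to1$. Hence (8) gives
$$
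\mathbb P[\mathcal E_{\alpha_0}]\ge c\binom Ll\Lambda_l\,\tilde{\mathbb E}[e^{\rho U-U'};\Omega].\tag{10}
$$

Since $a>a_0$, each active corner has a $\lambda$ to which Lemma 7 applies. Fix these values and a common $\delta<\alpha_0/2$. Let $t_0=\ln(2K_B/\sqrt n)$. For $t\ge t_0$ with $|t-\tilde{\mathbb E}U|\le2\sqrt n$, put
$$
I_t=\{t<U<t+1<U'<t+2\}.
$$
Lemma 4(b) gives $\tilde{\mathbb P}[I_t]\ge c/n$. On $I_t$, we use (7) with $T=G_2$ to bound the conditional probability that a class prevents $\Omega$.

- The class $\tau_1$ cannot do so, because $G_1<G_2$.
- The class $\tau_0$ does so with probability at most $K_Bn^{-1/2}e^{-U'}\le1/2$.
- A class at distance between $1$ and $\delta L$ from an active corner does so with probability at most $\min\{1,e^{V_\tau}\}\le e^{\lambda V_\tau}$. Near $\tau_1$ we use $G_1<G_2$, and near $\tau_0$ we use $K_Bn^{-1/2}e^{-U'}\le1$.
- All remaining classes contribute $e^{-cn}$ in total, by Lemma 6.

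By the last estimate of Lemma 7,
$$
\tilde{\mathbb P}[I_t\cap\Omega]\ge\tfrac12\tilde{\mathbb P}[I_t]-o(1/n)\ge c/n .
$$

If $\rho<1$, (9) allows $t=t_0$. The expectation in (10) is then at least $ce^{-(1-\rho)t_0}/n\ge cn^{-(1+\rho)/2}$.

If $\rho=1$, take $t=\tilde{\mathbb E}U+m$ for all integers $m\in[\sqrt n,2\sqrt n]$. These values exceed $t_0$ by (9). The events $I_t$ are disjoint, and $e^{U-U'}\ge e^{-2}$ on each of them. The expectation is then at least $cn^{-1/2}$.

**Upper bound.** First, we discard mistake counts far from $l$. Fix a set of $j$ wrong sections and any $\rho'\in[0,1]$. The first bound of Lemma 5, with $\rho'$ in place of $\rho$, and the inequality $\min\{1,z\}\le z^{\rho'}$ give Gallager's bound $M^{\rho'j}e^{-n\Psi_j(\rho')}$. Choosing $\rho'=\rho(j/L)$ and using Lemma 2, we obtain
$$
\mathbb P[\textit{mistakes}=j]\le\binom Lje^{-nF(j/L)+O(\ln L)}\qquad(j\ge\alpha_0L).
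$$
On the other hand, $\Lambda_l=e^{-nF(\alpha_*)+O(\ln L)}$. By Lemma 3 and $L=o(n)$, the terms with $|j-l|>\delta L$ are negligible when $F(\alpha_0)\ne F(1)$.

When $F(\alpha_0)=F(1)$, the same argument leaves the terms with $j>(1-\delta)L$. For small $\delta$, their binomial coefficients sum to at most $e^{-cL}\binom Ll$, so they too are negligible.

*Case (i): $\alpha_*=1$.* Group the codewords with at least $(1-\delta)L$ mistakes by their set $A$ of correct sections. Put $V_A=G_{(A,\emptyset,\emptyset)}-G_0$, so that $V_\emptyset=0$. Under $\mathbb P$, all unsent columns are independent of the noise and the sent columns. By Lemma 5, the probability that one of these codewords has score at least $G_1$ is, up to a negligible term, at most
$$
\Lambda_l\,\tilde{\mathbb E}\Bigl[e^{\rho U}\min\Bigl\{1,\ K_Bn^{-1/2}e^{-U}\sum_{|A|\le\delta L}e^{V_A}\Bigr\}\Bigr].\tag{11}
$$
If $\rho=1$, Lemma 7 with $\lambda=1$ bounds this by $K\Lambda_ln^{-1/2}$.

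If $\rho<1$, choose $\lambda\in(\rho,1]$ with $a\chi_0(\lambda)>R$, which is possible by continuity. With $U_0=U+\frac12\ln n$, the expectation in (11) is at most
$$
n^{-\rho/2}\Bigl(\tilde{\mathbb E}[e^{\rho U_0};U_0\le0]+K\sum_A\tilde{\mathbb E}[e^{-(\lambda-\rho)U_0}e^{\lambda V_A};U_0>0]\Bigr).
$$
Split the range of $U_0$ into unit intervals. Lemmas 4(a) and 7 bound the bracket by $Kn^{-1/2}$ times a convergent geometric series. Thus (11) is at most $K\omega_n\Lambda_l$.

*Case (ii): $\alpha_*=\alpha_0$.* For $l\le j\le l+\delta L$, fix a set of $j$ wrong sections. Repeat the argument of (11) with $j$ in place of $l$, keeping only $A=\emptyset$ and taking $\lambda=1$. Only Lemma 4(a) is needed, and it applies uniformly for small $\delta$ and large $L$. Hence these mistake counts contribute at most
$$
K\omega_n\sum_{l\le j\le l+\delta L}\binom Lj\Lambda_j .
$$
For small $\delta$, Lemmas 2 and 3 give $\Lambda_j\le K\Lambda_le^{-c(j-l)n/L}$. Also, $\binom Lj\le\alpha_0^{-(j-l)}\binom Ll$. Since $n/L\to\infty$, the sum is at most $K\binom Ll\Lambda_l$. ∎

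### 3.5 Proof of Lemma 6

Consider a sequence of classes with $(|A|,|A'|,|W|)/L\to(p,p',q)$. Put $z_0=D-(p+p')v$ and $z=z_0+qv$. Since $q\le p$, we have $1+\rho\le z_0\le z\le D$. The Gaussian limit gives
$$
\tilde{\mathbb E}r_\tau^2\to \frac{sz_0^2}{D}+(p+p'+q)v-\frac{(p^2+p'^2)v^2}{D}
=z+\frac{2pp'v^2-(1-s)z_0^2}{D}.
$$
By (4)–(6),
$$
\frac{\tilde{\mathbb E}G_\tau}{n}\to\psi(z)-\frac{(1-s)(z^2-z_0^2)}{2Dz}-\frac{pp'v^2}{Dz},\tag{12}
$$
where
$$
\psi(z)=\frac{R(z-1-\rho)}v+\frac12\ln\frac{1+\rho}z-\frac12+\frac{(1-s)z}{2D}.
$$
The function $\psi$ is strictly convex, and direct calculation gives
$$
\psi(1+\rho)-\psi(D)=f_\rho\ge0 .\tag{13}
$$
So the limit in (12) is at most $\psi(1+\rho)=\lim\tilde{\mathbb E}G_2/n$.

Equality requires $q=0$ and $pp'=0$. It also requires either $z=1+\rho$, or $z=D$ and $f_\rho=0$. These conditions describe exactly the active corners.

By compactness, $\tilde{\mathbb E}(G_\tau-G_2)\le-2cn$ for all classes in the lemma and all large $L$. The row contributions to $G_\tau-G_2$ are i.i.d. and uniformly sub-exponential, by (4) and (5). Bernstein's inequality and a union bound over $3^L=e^{o(n)}$ classes finish the proof. ∎

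### 3.6 Proof of Lemma 7

Let $\tau$ be at distance $k\ge1$ from the corner, and put $\theta=k/L$. All estimates below are uniform as $\theta\to0$, which forces $L\to\infty$.

First, we bound derivatives, in the spirit of [14]. For $m\le3$, we have $|w^{(m)}(t)|\le K(1+|t|)^mw(t)$. When $t^2>2(r^2+v)$, this is at most $Ke^{-st^2/4}\le Kg_j(r)$ by (5). Splitting $\mathbb Ew^{(m)}(r-Z_j)$ accordingly gives
$$
|g_j^{(m)}(r)|\le K(1+|r|)^mg_j(r),\qquad |\phi_j^{(m)}(r)|\le K(1+|r|)^m\qquad(1\le m\le3).
$$
In particular,
$$
|\phi_j(r+t)-\phi_j(r)|\le K\sqrt\theta\,(1+r^2+t^2/\theta).\tag{14}
$$

For $0\le j'-j\le k$, we have $g_{j'}(r)=\mathbb Eg_j(r-Z_{j'-j})$, and $Z_{j'-j}/\sqrt\theta$ is uniformly sub-Gaussian. For small $\theta$, (14) and Jensen's inequality give $|\phi_{j'}(r)-\phi_j(r)|\le K\sqrt\theta(1+r^2)$. Expanding $g_j(r-Z_{j'-j})$ to second order and taking the logarithm then gives
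$$
\phi_{j'}(r)-\phi_j(r)=\frac{v(j'-j)}{2L}\frac{g_j''(r)}{g_j(r)}+O\bigl(\theta^{3/2}(1+|r|)^6e^{K\sqrt\theta\,r^2}\bigr).
$$

Second, we expand the contribution of one row to $V_\tau$. Let $r_0$ and $j_0$ be the residual and the number of fresh sections of the corner. Then $h=r_\tau-r_0$ is a signed sum of at most $2k$ distinct entries, and $|j-j_0|\le k$. Put
$$
\Delta=\phi_j(r_0+h)-\phi_{j_0}(r_0),\qquad N=1+|r_0|+|h|/\sqrt\theta .
$$
By (4), $N$ is uniformly sub-Gaussian. The preceding estimates give $|\Delta|\le K\sqrt\theta N^2$ and, with $j_1=\min\{j,j_0\}$,
$$
\Delta=\phi_j'(r_0)h+\frac12\phi_j''(r_0)h^2+\frac{v(j-j_0)}{2L}\frac{g_{j_1}''(r_0)}{g_{j_1}(r_0)}+O\bigl(\theta^{3/2}N^6e^{K\sqrt\theta N^2}\bigr).
$$
Consequently,
$$
\tilde{\mathbb E}e^{\lambda\Delta}=1+\lambda\tilde{\mathbb E}\Delta+\frac{\lambda^2}2\tilde{\mathbb E}[\phi_j'(r_0)^2h^2]+O(\theta^{3/2}).\tag{15}
$$

Third, we evaluate these moments by exchangeability. Let $\Phi$ be any of $\phi_j'(r_0)$, $\phi_j''(r_0)$ and $\phi_j'(r_0)^2$. Each depends only on $(y,x,x')$. Thus, for $m\in S$,
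$$
\tilde{\mathbb E}[\Phi x_m]=\tilde{\mathbb E}[\Phi x]/l,\qquad \tilde{\mathbb E}[\Phi x'_m]=\tilde{\mathbb E}[\Phi x']/l,
$$
while $\tilde{\mathbb E}[\Phi x_m]=0$ for $m\notin S$. Similarly,
$$
l(l-1)\tilde{\mathbb E}[\Phi x_1x_2]=\tilde{\mathbb E}[\Phi x^2]-l\tilde{\mathbb E}[\Phi x_1^2]=O(1),\qquad l^2\tilde{\mathbb E}[\Phi x_1x'_m]=\tilde{\mathbb E}[\Phi xx']=O(1).
$$
So the cross terms in $\tilde{\mathbb E}[\Phi h^2]$ total $O(\theta^2)$.

Each square term equals $(v\tilde{\mathbb E}\Phi+o(1))/L$. Indeed, under the original law, one entry multiplied by $\sqrt L$ is asymptotically independent of $(x,x')$. The density (3) depends only on $(y,x,x')$ and converges locally uniformly, and (4) gives uniform integrability. If $Q$ varies with $L$, we apply this along subsequences on which $Q$ converges weakly.

It remains to insert the Gaussian limits. Write $\phi'=\phi_j'(r_0)$ and $\phi''=\phi_j''(r_0)$, and recall that $g''/g=\phi''+\phi'^2$.

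At $\tau_1$, we have $r_0=y-x$ and $\phi_j'(r)\to-sr$. The expectations of $r_0^2$, $r_0x$ and $r_0x'$ tend to $1+\rho u$, $-\rho u$ and $u$. Using $sv=\sigma_1+\rho\sigma_0$, we get
$$
v\tilde{\mathbb E}\phi'^2\to\sigma_1,\quad v\tilde{\mathbb E}\phi''\to-\sigma_1-\rho\sigma_0,\quad L\tilde{\mathbb E}[\phi'x_1]\to\rho\sigma_0,\quad L\tilde{\mathbb E}[\phi'x'_1]\to-\sigma_0 .
$$
The corner $\tau_2$ is symmetric. At $\tau_0$, we have $r_0=y$ and $\phi_j'(r)\to-r/D$, so
$$
v\tilde{\mathbb E}\phi'^2\to\sigma_0,\quad v\tilde{\mathbb E}\phi''\to-(1+\rho)\sigma_0,\quad L\tilde{\mathbb E}[\phi'x_1]=L\tilde{\mathbb E}[\phi'x'_1]\to-\sigma_0 .
$$

Including the term $(j-j_0)\ln M$ of $V_\tau$, we obtain from (15)
$$
\frac Ln\ln\tilde{\mathbb E}e^{\lambda V_\tau}=\sum\Bigl(\lambda m+\frac{\lambda^2\sigma}2\Bigr)+k\cdot o(1).
$$
The sum is over the $k$ changed sections, with the following coefficients.

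| Corner | Change in a section | $m$ | $\sigma$ |
|---|---|---|---|
| $\tau_1$ | $\beta^*$ to fresh, in $S$ | $R-\sigma_1/2$ | $\sigma_1$ |
| $\tau_1$ | $\beta^*$ to fresh, outside $S$ | $R-\sigma_1/2-\rho\sigma_0$ | $\sigma_1$ |
| $\tau_1$ | $\beta^*$ to $\beta'$ | $\sigma_0-\sigma_1$ | $2\sigma_1$ |
| $\tau_0$ | fresh to $\beta^*$ or $\beta'$ | $\sigma_0/2-R$ | $\sigma_0$ |
| $\tau_0$ | $\beta^*$ to fresh, outside $S$ | $R-\sigma_0/2-\rho\sigma_0$ | $\sigma_0$ |

Each of the first three changes contributes at most $-\chi_1(\lambda)$. Since $|W|\le|A|$, every change of the fifth kind can be paired with one of the fourth kind. Such a pair contributes $-\lambda(\rho-\lambda)\sigma_0$. In all cases, the sum is at most $-k\chi_i(\lambda)$.

Since $a\chi_i(\lambda)>R$, there is $\varepsilon>0$ such that, for small $\delta$,
$$
\tilde{\mathbb E}e^{\lambda V_\tau}\le L^{-(1+\varepsilon)k}\qquad(1\le k\le\delta L).
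$$
There are at most $(2L)^k$ classes at distance $k$. This proves the first estimate of the lemma.

Finally, reweight $\tilde{\mathbb P}$ by $e^{\lambda V_\tau}/\tilde{\mathbb E}e^{\lambda V_\tau}$. The rows remain i.i.d., and their law moves by at most $K\sqrt\delta$ in total variation, because $|\Delta|\le K\sqrt\theta N^2$. For small $\delta$ and large $L$, Lemma 4(a) therefore applies to every reweighted law with one constant. It supplies the factors $K/\sqrt n$ and $K/n$ in the other two estimates. ∎

### 3.7 Proofs of Lemmas 2–5

**Proof of Lemma 2.** We use an Edgeworth expansion [13, Ch. VI]. Because of the smoothing by $w$, no nonlattice condition is needed. In this proof, $s=1/(1+\rho)$ and $D=1+\rho+\alpha v$.

By (2), the characteristic function of $Z_j$ is entire. Taylor expansion of its logarithm shows that it differs by $O(L^{-3/2})$ from
$$
e^{-\alpha vt^2/2}\Bigl\{1+\frac{\kappa_3(\alpha v)^{3/2}(it)^3}{6\sqrt j}+\frac{\kappa_4(\alpha v)^2(it)^4}{24j}+\frac{\kappa_3^2(\alpha v)^3(it)^6}{72j}\Bigr\}
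$$
for $|\operatorname{Re}t|\le2L^{1/12}$ and $|\operatorname{Im}t|\le1$. By Cauchy's estimate, the derivatives also differ by $O(L^{-3/2})$ for real $|t|\le L^{1/12}$. On the rest of the real line, both functions and their derivatives are bounded, while the Fourier transform of $w$ and its derivative have Gaussian decay.

The inequality $\|\varphi\|_1\le K(\|\hat\varphi\|_2+\|\hat\varphi'\|_2)$ now gives $\|g_j-\tilde g\|_1=O(L^{-3/2})$, where
$$
\tilde g(y)=\sqrt{\frac{1+\rho}D}\,e^{-\zeta^2/2}(1+z),\qquad \zeta=\frac y{\sqrt D},
$$
$$
z=\frac{\kappa_3u^{3/2}H_3(\zeta)}{6\sqrt j}+\frac{\kappa_4u^2H_4(\zeta)}{24j}+\frac{\kappa_3^2u^3H_6(\zeta)}{72j},
$$
and $H_m$ are the probabilists' Hermite polynomials. Both $g_j$ and $\tilde g$ are bounded, so
$$
\int g_j^{1+\rho}=\int|\tilde g|^{1+\rho}+O(L^{-3/2}).
$$
For all real $z$ and $\rho\in[0,2]$,
$$
|1+z|^{1+\rho}=1+(1+\rho)z+\tfrac12\rho(1+\rho)z^2+O(|z|^3).
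$$
The weight $e^{-(1+\rho)\zeta^2/2}$ corresponds to $\zeta\sim N(0,s)$. Under this law,
$$
\mathbb EH_3=0,\quad \mathbb EH_4=3(1-s)^2,\quad \mathbb EH_6=-15(1-s)^3,\quad \mathbb EH_3^2=15s^3-18s^2+9s .
$$
Therefore
$$
e^{-\Psi_j(\rho)}=\Bigl(\frac{1+\rho}D\Bigr)^{\rho/2}\Bigl\{1+\frac{\rho(1-s)u^2\kappa_4}{8j}+\frac{\rho(2s-1)u^3\kappa_3^2}{12j}+O(L^{-3/2})\Bigr\}.
$$
Taking logarithms proves the lemma. ∎

**Proof of Lemma 3.** Since the maximizer is unique,
$$
F'(\alpha)=\partial_\alpha f(\rho(\alpha),\alpha)=\rho(\alpha)\Bigl[\frac{v}{2(1+\rho(\alpha)+\alpha v)}-R\Bigr].
$$
This has the sign of $\bar\rho(\alpha)-\rho(\alpha)$, where $\bar\rho(\alpha)=v/(2R)-1-\alpha v$. When $\bar\rho(\alpha)>0$, we have $2\alpha R<1$ and $\partial_\rho f(\bar\rho(\alpha),\alpha)=\alpha R\,\eta(\alpha)$, where
$$
\eta(\alpha)=\frac{-\ln(1-2\alpha R)}{2\alpha R}-1-\frac{\bar\rho(\alpha)}{1+\bar\rho(\alpha)}
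$$
is strictly increasing.

Suppose $F'(\alpha_1)\le0$ and $\alpha>\alpha_1$. If $\bar\rho(\alpha)\le0$, then $F'(\alpha)<0$. Otherwise,
$$
0<\bar\rho(\alpha)<\bar\rho(\alpha_1)\le\rho(\alpha_1)\le1 .
$$
Concavity in $\rho$ gives $\eta(\alpha_1)\ge0$. Hence $\eta(\alpha)>0$, so $\rho(\alpha)>\bar\rho(\alpha)$, and again $F'(\alpha)<0$.

Thus $F'$ is negative to the right of any point where it is nonpositive. Both assertions follow. ∎

**Proof of Lemma 4.** On any fixed compact set, $|\hat\nu(t)|\le e^{-c|t|^2}$ for all $\nu$ in some weak neighborhood of $\mu$. Near the origin, this follows by restricting
$$
1-|\hat\nu(t)|^2=\mathbb E[1-\cos t\cdot(Z-Z')]
$$
to bounded $Z-Z'$, where $Z,Z'$ are independent with law $\nu$. Away from the origin, it follows from $|\hat\mu(t)|<1$ and the locally uniform convergence of characteristic functions.

Let $H$ be a Schwartz function with compactly supported Fourier transform. Fourier inversion gives $|\mathbb EH(T_n-z)|\le K/n$ for all $z$. Under the assumptions of (b), dominated convergence in the same integral gives, uniformly in $z$,
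$$
n\,\mathbb EH(T_n-z)=p_\mu\Bigl(\frac{z-\mathbb ET_n}{\sqrt n}\Bigr)\int H+o(1).
$$
Here $p_\mu$ is the centered Gaussian density with the covariance of $\mu$.

Take such a Schwartz function $\varphi$ with $\varphi(0)\ne0$, and a large constant $K_1$. For (a), use $H(z)=|\varphi(z/K_1)|^2$, which is bounded away from zero on the centered unit square. The one-dimensional bound is proved in the same way. For (b), use $H(z)=(\frac14-|z|^2)|\varphi(K_1z)|^2$. It has positive integral and is nonpositive outside the open centered unit square. ∎

**Proof of Lemma 5.** Reweight each $Z_{j,i}$ by $w(r_i-Z_{j,i})/g_j(r_i)$, and let $\Sigma=\sum_i\ln w(r_i-Z_{j,i})$. The probability equals $\prod_ig_j(r_i)$ times the reweighted expectation of $e^{-\Sigma}1\{\Sigma\ge T\}$. This gives the first bound.

For the second, we use the Kolmogorov–Rogozin inequality [13, Ch. III]. It states that a sum of independent variables lies in any given closed unit interval with probability at most $K(\sum_i(1-q_i))^{-1/2}$. Here $q_i$ is the supremum of the corresponding probabilities for the $i$th variable.

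Suppose $|r_i|\le B$. By the central limit theorem, both $|r_i-Z_{j,i}|\le1$ and $3\le|r_i-Z_{j,i}|\le4$ have reweighted probability at least $c$. The values of $\ln w$ on these two events differ by at least $2$, so $q_i\le1-c$.

For regular $r$, the sum $\Sigma$ therefore lies in any unit interval with reweighted probability at most $K/\sqrt n$. Summing over the intervals $[T+m,T+m+1)$, $m\ge0$, finishes the proof. ∎

### 3.8 Evaluation of the Threshold

First, we check that $J_0$ and $J_1$ are positive. Strict convexity of $\psi$ and (13) give $v\psi'(1+\rho)=R-\sigma_1/2<0$. Also, $\sigma_1-\sigma_0=suv>0$. Hence $\chi_1(\lambda)>0$ for small $\lambda>0$, and $J_1>0$.

If $\alpha_*=1$, Lemma 3 gives $\chi_0(\rho)=-\partial_\alpha f(\rho,1)>0$. If $\alpha_*<1$ and $f_\rho=0$, then (13) gives $v\psi'(D)=R-\sigma_0/2>0$, so $\chi_0(\lambda)>0$ for small $\lambda>0$. Thus $J_0>0$ in every case.

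Next, let $R\uparrow C$. Then $F(1)\to0$ while $F(\alpha_0)$ stays bounded away from zero, so eventually $\alpha_*=1$. Moreover, $\rho\to0$, $\sigma_0\to u_0:=v/(1+v)$ and $\sigma_1\to v$. Maximizing the quadratic $\chi_0$ gives $R/J_0\to a_v$, as in (1), and
$$
\lim J_0\le\frac{(2C-u_0)^2}{8u_0}.
$$
Since $2C>u_0$, the second expression in $\chi_1$ is eventually at least twice the first. Therefore $J_1\to(v-2C)^2/(8v)$.

The inequality $(v-2C)/\sqrt v\ge(2C-u_0)/\sqrt{u_0}$ is equivalent to the elementary bound $\ln(1+v)\le v/\sqrt{1+v}$. Hence $\lim J_1\ge\lim J_0$. As $a_v>1$, we conclude that $a_0\to a_v$. This completes the proof of Theorem 2. ∎

## 4. Numerical Calculations

The table evaluates the formulas of Section 3.2 for $v=20$ and $\alpha_0=0.1$, where $C=1.522$ and $a_v=2.67$. The Bernoulli dictionary gains a factor of order $M^{2\gamma_4}$ over the Gaussian one. The binomial dictionary keeps only the $d$th root of this factor.

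| $R$ | $\alpha_*$ | $\rho$ | $F(\alpha_*)$ | $2\gamma_4$ | $a_0$ |
|---|---|---|---|---|---|
| 0.500 | 0.1 | 1 | 0.297 | 0.625 | 1.00 |
| 0.900 | 0.1 | 1 | 0.257 | 0.347 | 1.66 |
| 0.960 | 1 | 1 | 0.239 | 0.108 | 1.90 |
| 1.176 | 1 | 0.5 | 0.078 | 0.031 | 2.12 |
| 1.357 | 1 | 0.2 | 0.016 | 0.005 | 2.38 |

In each row $a_0<a_v$, so the choice $a=a_v$ is covered. The gain is larger at the lower rates and fades near capacity. These numbers describe growth rates as $L\to\infty$. The constants in Theorem 2 are not evaluated, so the table does not compare dictionaries at a given finite length.

## 5. Conclusion

For i.i.d. sub-Gaussian dictionaries and $a>a_0$, we found the order of the average probability that maximum likelihood decoding gets at least a fixed fraction of the sections wrong. Additional binomial trials improve the bound of [4], but asymptotically they increase this probability. The one-bit unbiased Bernoulli dictionary is the unique best fixed distribution in the class. We have not determined whether the same ordering holds for $a\le a_0$ or for efficient decoders.
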